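\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\pls}[1]{\hat{\boldsymbol\beta}_{\mathrm{PLS}}^{(#1)}}
\newcommand{\ols}{\hat{\boldsymbol\beta}_{\mathrm{OLS}}}
\newcommand{\xcov}{\boldsymbol\Sigma_{XX}}
\newcommand{\xycov}{\boldsymbol\Sigma_{XY}}
\newcommand{\NED}{\mathrm{NED}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\bPi}{\boldsymbol\Pi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Relation between multi-response PLS and OLS regression for an arbitrary eigenvalue distribution: a $k\log k$ law}
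\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
Partial least squares (PLS) regression with one response reproduces ordinary least squares (OLS) after $k$ components when the eigenvalues of the regressor covariance matrix form $k$ sufficiently tight clusters. With $m$ responses the natural guess is $mk$ components, and this number suffices when there are exactly $k$ distinct eigenvalues. We show that the guess is false for all $m,k\ge2$, for both standard algorithms, NIPALS and SIMPLS. On the spectra for which $k$ components suffice with one response, the number needed with $m\ge 2$ responses is, in the worst case,
\[
\frac{k\log k}{\log\frac{m}{m-1}}+O(mk).
\]
The upper bound follows from an explicit inequality for the distance between the PLS and OLS estimators. It holds for every data set and involves the data only through $m$ and the eigenvalues. Its proof uses a determinant identity in place of the polynomial optimality of scalar PLS. The lower bound comes from an inverse construction that produces data with prescribed PLS loadings. For eigenvalues confined to a fixed union of intervals, we also determine the sharp leading term of the number of components as a function of the accuracy and of the singular values of the fitted responses.
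\end{abstract}

\section{Introduction}

Partial least squares (PLS) regression replaces a large set of correlated regressors by a few orthogonal components, selected one at a time for their covariance with the responses \citep{wold1984,hoskuldsson1988}. One reason for its popularity in chemometrics is that a single set of components can serve several responses \citep{wold2001}. Two algorithms are in common use: NIPALS, also called PLS2 in this setting, and SIMPLS \citep{dejong1993}. They agree for one response and differ otherwise \citep{terbraak1998}. Both eventually reach the ordinary least squares (OLS) estimator. This article determines how many components they can take to get close to it.

With one response, PLS coincides with the conjugate gradient method \citep{wold1984,helland1988}, and its error is the value of a polynomial approximation problem \citep{blazere2014}. Let $\lambda_1,\dots,\lambda_D$ be the eigenvalues of the regressor covariance matrix, let $\Omega_k$ be the set of real polynomials $P$ of degree at most $k$ with $P(0)=1$, and put
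\begin{equation}\label{eq:EC}
E_k=\min_{P\in\Omega_k}\max_d P(\lambda_d)^2,
\qquad
C_k=\min_{P\in\Omega_k}\sum_{d=1}^D P(\lambda_d)^2 .
\end{equation}
The normalized squared distance $\NED_k$ between OLS and scalar PLS with $k$ components is at most $E_k$, with equality for the worst response \citep{greenbaum1979}. \citet{delval2023} expressed the bound $C_k\ge E_k$ through the moments of the eigenvalues, and used it to explain why $k$ tight clusters call for about $k$ components. How tight the clusters must be depends on how far apart they are \citep{liesen2013}. The condition that $C_k$ be small takes this into account, and we adopt it as the meaning of ``$k$ tight clusters''.

With $m$ responses there are two reasons to expect $mk$ components. If there are exactly $k$ distinct eigenvalues, both algorithms remain in an invariant subspace of dimension at most $mk$, the envelope of \citet{cook2013}. Moreover, for any spectrum, least squares on the block Krylov subspace of order $k$ has normalized error at most $E_k$ and uses at most $mk$ dimensions \citep{oleary1980}. However, PLS does not build this subspace. It adds one dominant singular vector at each step, and the resulting spaces need not contain the Krylov subspace of any individual response. Related selection rules appear in numerical linear algebra \citep{robbe2006,druskin2014}, and recent work on two-block PLS describes the singular vectors of the cross-covariance matrix in random models \citep{leger2025}. We know of no published bound for the two regression algorithms in terms of $E_k$ or $C_k$.

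For either algorithm, let $L^*(m,k)$ be the least $L$ such that $C_k\to0$ forces $\NED_L\to0$, uniformly over all data sets with $m$ responses. For one response, $L^*(1,k)=k$. Our main result is that, for $m\ge2$,
\begin{equation}\label{eq:law}
L^*(m,k)=\frac{k\log k}{\log\frac m{m-1}}+O(mk),
\end{equation}
with an absolute implied constant. For example, when $k$ is a power of two,
\begin{equation}\label{eq:two}
k\log_2k+k+1\ \le\ L^*(2,k)\ \le\ k\log_2k+2k .
\end{equation}
Thus, there are data for which 16 components fit any single response as accurately as desired, while 80 components of the joint model for two responses leave a normalized error close to one. Fitting two responses together can take arbitrarily many times more components than fitting them separately. Conversely, the loss is at most logarithmic on every spectrum: if $E_k\le1/32$, then $O(mk\log(2k/\varepsilon))$ components give $\NED_L\le\varepsilon$, whatever the dimension and the condition number.

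Both halves of \eqref{eq:law} rest on a formula for the Gram matrix of the PLS directions. It is a vector-valued version of the Green matrix of a string with point masses \citep{gantmacher2002}. For the upper bound, we observe that a correction of rank $m$ makes a large block of this matrix nilpotent, and we estimate the correction by a contour integral. This step is in the spirit of the sensitivity integrals of feedback control. For the lower bound, we add clusters of large eigenvalues to which the algorithm must return repeatedly. A related effect is familiar from conjugate gradients in finite precision \citep{greenbaum1989}. Here, all arithmetic is exact.

Section \ref{sec:dim} describes the algorithms and the structure of their components. The determinant identity is derived in Section \ref{sec:det}. Section \ref{sec:relation} contains the upper and lower bounds. Section \ref{sec:fixed} treats eigenvalues in a fixed set, and Section \ref{sec:concl} concludes. The longer proofs are collected in the Appendix.

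\section{Dimensionality reduction with several responses}\label{sec:dim}

Let $\mb X\in\R^{N\times D}$ and $\mb Y\in\R^{N\times m}$ be the data matrices. Write $\xcov=\mb X^\top\mb X$ and $\xycov=\mb X^\top\mb Y$, and assume $\xycov\ne\mb0$. We take $\xcov$ to be nonsingular, with extreme eigenvalues $\lmin$ and $\lmax$, so that $\ols=\xcov^{-1}\xycov$. The singular case reduces to this one on the row space of $\mb X$, with the nonzero eigenvalues and the minimum norm OLS estimator. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\mb e_i$ is a coordinate vector, and $i\wedge j=\min(i,j)$.

Both algorithms generate weight vectors $\mb w_1,\mb w_2,\dots$ Let $\mathcal W_l=\spn\{\mb w_1,\dots,\mb w_l\}$, with $\mathcal W_0=\{\mb0\}$. The estimator $\pls l\in\R^{D\times m}$ is the least squares estimator among the matrices with columns in $\mathcal W_l$. Define
\[
\mb S_l=
\begin{cases}
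\mb X^\top(\mb Y-\mb X\pls l)&\text{for NIPALS},\\[2pt]
\text{the orthogonal projection of $\xycov$ onto $(\xcov\mathcal W_l)^\perp$}&\text{for SIMPLS}.
\end{cases}
\]
The first expression is the usual cross-product of the deflated regressors with $\mb Y$. At step $l$, the algorithm takes the largest singular value $\sigma_l$ of $\mb S_{l-1}$, together with unit singular vectors $\mb w_l$ and $\mb c_l$ such that $\mb S_{l-1}\mb c_l=\sigma_l\mb w_l$. Ties may be resolved in any way. The weights are orthogonal in NIPALS and $\xcov$-orthogonal in SIMPLS. Hence the process stops at a first index $n\le D$ with $\mb S_n=\mb0$. At that point $\pls n=\ols$, and we set $\pls L=\ols$ for $L>n$.

The components $\mb t_l=\mb X\mb r_l$, with $\mb r_l\in\mathcal W_l$, are obtained by orthonormalizing $\mb X\mb w_1,\dots,\mb X\mb w_n$. The response loadings are $\mb q_l=\mb Y^\top\mb t_l\in\R^m$. We write $\mb R=(\mb r_1,\dots,\mb r_n)$, $\mb Q=(\mb q_1,\dots,\mb q_n)$ and $\mb H=\mb R^\top\mb R$. Since $\mb X\pls L=\sum_{l\le L}\mb t_l\mb q_l^\top$, the distance to OLS and its normalized square are
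\begin{equation}\label{eq:ned}
\Delta_L=\big\|\mb X(\pls L-\ols)\big\|=\|(\mb q_{L+1},\dots,\mb q_n)\|,
\qquad
\NED_L=\Delta_L^2/\Delta_0^2 .
\end{equation}
For $m=1$ this is the normalized estimator difference of \citet{delval2023}. It is nonincreasing in $L$. Using the Frobenius norm instead, which corresponds to the Mahalanobis distance under isotropic noise, changes $\NED_L$ by a factor of at most $m$ and does not change $L^*(m,k)$.

The two propositions of this section are proved in the Appendix.

\begin{proposition}\label{prop:gram}
Let $\mb V_l=\sum_{i\le l}\sigma_i^{-2}\mb c_i\mb c_i^\top$ for NIPALS and $\mb V_l=\sigma_l^{-2}\mb I_m$ for SIMPLS. Then $\mb0\preceq\mb V_1\preceq\dots\preceq\mb V_n$, and:
\begin{enumerate}
\item Every eigenvalue of $\mb H^{-1}$ is an eigenvalue of $\xcov$.
\item The entries of $\mb H$ are
\begin{equation}\label{eq:gram}
H_{ij}=\mb q_i^\top\mb V_{i\wedge j}\,\mb q_j .
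\end{equation}
\item If $l\le L+1\le n$, then $\sigma_l\ge\lmin^{1/2}\Delta_L$.
\end{enumerate}
\end{proposition}

Formula \eqref{eq:gram} can also be used backwards, to design data on which the algorithm follows a chosen course.

\begin{definition}\label{def:chain}
A \emph{chain} of length $n$ is a sequence of pairs $(\tau_l,\mb q_l)$ with $\tau_l>0$ and $\mb q_l\in\R^m\setminus\{\mb0\}$. Put $\mb c_l=\mb q_l/\|\mb q_l\|$. Let $\mb J_l=\mb c_l\mb c_l^\top$ for NIPALS and $\mb J_l=\mb I_m$ for SIMPLS. The \emph{matrix of the chain} is given by \eqref{eq:gram}, with $\mb V_l=\sum_{i\le l}\tau_i\mb J_i$.

For SIMPLS, every chain is \emph{admissible}. For NIPALS, set $\bPi_l=\mb I_m-\mb c_l\mb c_l^\top$ and
\begin{equation}\label{eq:K}
\mb K_{n+1}=\mb0,\qquad \mb K_l=\tau_l^{-1}\mb c_l\mb c_l^\top+\bPi_l\mb K_{l+1}\bPi_l .
\end{equation}
The chain is admissible if $\|\bPi_l\mb K_{l+1}\bPi_l\|<\tau_l^{-1}$ for every $l$.
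\end{definition}

In both cases $\mb J_l\mb q_l=\mb q_l$, and the matrix of a chain satisfies
\begin{equation}\label{eq:form}
\mb v^\top\mb H\mb v=\sum_{l=1}^n\tau_l\Big\|\mb J_l\sum_{i\ge l}v_i\mb q_i\Big\|^2 .
\end{equation}
The term at the last nonzero coordinate of $\mb v$ is positive, so $\mb H$ is positive definite.

\begin{proposition}\label{prop:inverse}
For every admissible chain of length $n$ with matrix $\mb H$, there are data with $D=n$ such that $\xcov$ has the eigenvalues of $\mb H^{-1}$, no ties occur, and the response loadings are $\pm\mb q_1,\dots,\pm\mb q_n$.
\end{proposition}

\section{Partial least squares regression and a determinant identity}\label{sec:det}

Scalar PLS is analyzed by comparing it with polynomial filters, all of which lie in its search space. The next result allows polynomials to be used even when they do not.

\begin{theorem}\label{thm:det}
Let $0\le L<n$, and let $\mb Z\in\R^{n\times m}$ be any matrix whose $i$-th row is $\mb q_i^\top\mb V_i$ for $i\le L+1$. Define
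\[
\mb M(x)=\mb I_m+x\,\mb Q(\mb I-x\mb H)^{-1}\mb Z,\qquad f(x)=\det\mb M(x).
\]
Then $f$ is a rational function whose poles are eigenvalues of $\xcov$, and
\begin{equation}\label{eq:decay}
f(0)=1,\qquad f(x)=O(|x|^{-L-1})\quad\text{as }x\to\infty .
\end{equation}
One such matrix is $\mb Z_0$, with rows $\mb q_i^\top\mb V_{i\wedge(L+1)}$. It satisfies $\mb Z_0^\top\mb H^{-1}\mb Z_0\preceq\mb V_{L+1}$.
\end{theorem}

\begin{proof}
By Sylvester's determinant identity,
\[
f(x)=\frac{\det\big(\mb I-x(\mb H-\mb Z\mb Q)\big)}{\det(\mb I-x\mb H)} .
\]
The denominator has degree $n$, and its roots are eigenvalues of $\xcov$. By \eqref{eq:gram}, the $(i,j)$ entry of $\mb H-\mb Z\mb Q$ vanishes whenever $i\le L+1$ and $j\ge i$. This matrix is therefore block lower triangular, with a nilpotent first block of size $L+1$. Hence the numerator has degree at most $n-L-1$, which proves \eqref{eq:decay}.

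For the last assertion, let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_n$ be a centered random walk in $\R^m$ with independent increments and $\mathrm{var}(\boldsymbol\xi_l)=\mb V_l$. The vector $(\mb q_i^\top\boldsymbol\xi_i)_{i\le n}$ has covariance matrix $\mb H$, and its cross-covariance with $\boldsymbol\xi_{L+1}$ is $\mb Z_0$. Thus $\mb V_{L+1}-\mb Z_0^\top\mb H^{-1}\mb Z_0$ is a Schur complement in a covariance matrix.
\end{proof}

If PLS is still far from OLS, Proposition \ref{prop:gram} bounds $\mb V_{L+1}$, and hence bounds $f$ away from the eigenvalues. On the other hand, a function that satisfies \eqref{eq:decay} with large $L$ must be large somewhere on any fixed contour that separates the eigenvalues from the origin. The upper bounds below compare these two facts.

\section{Relation between multi-response PLS and ordinary least squares}\label{sec:relation}

The upper and lower bounds are governed by the same integer recursion. For $a\ge0$, let
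\begin{equation}\label{eq:rec}
L_1(a)=m,\qquad L_{j+1}(a)=L_j(a)+m-1+\Big\lceil\frac{L_j(a)+a}{j}\Big\rceil ,
\end{equation}
and write $L_k^-=L_k(0)$ and $L_k^+=L_k\big(\frac{m-1}2\big)$. The following estimate is proved in the Appendix.

\begin{lemma}\label{lem:rec}
If $m=1$, then $L_k^\pm=k$. If $m\ge2$, then $L_k^\pm=k\log k/\log\frac m{m-1}+O(mk)$, with an absolute implied constant. If $m=2$ and $k$ is a power of two, then $L_k^-$ and $L_k^+$ are the two bounds in \eqref{eq:two}.
\end{lemma}

\subsection{An upper bound for every eigenvalue distribution}

\begin{theorem}\label{thm:upper}
For NIPALS and SIMPLS, for every data set with $m$ responses, and for all integers $k,p\ge1$ and $L\ge L_k^++(p-1)k$,
\begin{equation}\label{eq:upper}
\NED_L\le400\,k^9\,\frac Lm\,(16E_k)^{p/m}.
\end{equation}
In particular, the inequality holds with $C_k$ in place of $E_k$.
\end{theorem}

The proof tests $f$ against a polynomial that has the same roots as a minimizer in \eqref{eq:EC}, with higher multiplicities at the larger roots. For $s_1\ge\dots\ge s_k>0$ and $x\in\mathbb C$, write
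\[
P(x)=\prod_{j=1}^k(1-s_jx),\qquad \delta(x)=\min_j|1-s_jx|,\qquad \omega(x)=\max\{1,|1-s_1x|\}.
\]
The first lemma explains the origin of recursion \eqref{eq:rec}.

\begin{lemma}\label{lem:exp}
Let $\ell_1=m$ and $\ell_j=L_j^+-L_{j-1}^+$ for $j\ge2$. If $0<|P(x)|<1$, then
\[
\prod_{j=1}^k|1-s_jx|^{\ell_j}\le|P(x)|\,\Big(\frac{\delta(x)}{\sqrt{\omega(x)}}\Big)^{m-1}.
\]
\end{lemma}

\begin{proof}
Put $a=(m-1)/2$. By \eqref{eq:rec}, $\ell_{j+1}\ge(L_j^++a)/j$. The averages $(L_j^++a)/j$ are therefore nondecreasing, and so $\ell_1+a\le\ell_2\le\ell_3\le\cdots$.

Let $u_j=\log|1-s_jx|$, so that $\sum_ju_j<0$, and let $r$ be an index at which $u_j$ is smallest. We must show that
\begin{equation}\label{eq:goal}
\sum_j(\ell_j-1)u_j+a\max(u_1,0)-(m-1)u_r\le0 .
\end{equation}
The function $s\mapsto|1-sx|$ is convex and equals one at $s=0$. If $u_1\le0$, then all $u_j\le0$, and \eqref{eq:goal} follows from $\ell_j\ge m$.

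Suppose that $u_1>0$, so that $r\ge2$. Convexity gives $u_1\ge\dots\ge u_r$, and $u_j\le0$ for $j\ge r$. Write the left side of \eqref{eq:goal} as $\sum_jb_ju_j$, where $b_1=\ell_1-1+a$, $b_r=\ell_r-m$, and $b_j=\ell_j-1$ otherwise. The numbers $b_1,\dots,b_{r-1}$ are nondecreasing, with mean
\[
\bar b=\frac{L_{r-1}^++a}{r-1}-1\ge0 .
\]
Chebyshev's sum inequality yields $\sum_{j<r}b_ju_j\le\bar b\sum_{j<r}u_j$. For $j\ge r$, recursion \eqref{eq:rec} gives $b_j\ge\ell_r-m\ge\bar b$, so $b_ju_j\le\bar bu_j$. Altogether, $\sum_jb_ju_j\le\bar b\sum_ju_j\le0$.
\end{proof}

The second lemma, proved in the Appendix, describes the contour of integration.

\begin{lemma}\label{lem:curve}
Suppose that $\max_d|P(\lambda_d)|<\varepsilon\le1/4$ and that $P'$ has no zero on the curve $\mathcal C=\{x\in\mathbb C:|P(x)|=2\varepsilon\}$. For $x\in\mathcal C$ and every eigenvalue $\lambda$ of $\xcov$, we have $\delta(x)<1$ and
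\begin{equation}\label{eq:dist}
\frac{|x|}{|x-\lambda|}\le\frac{4k}{\delta(x)},\qquad
\frac{\lambda}{|x-\lambda|}\le\frac{5k}{\delta(x)},\qquad
\frac{|x|}{\lmin}\le4k\,\omega(x).
\end{equation}
Moreover,
\begin{equation}\label{eq:length}
\int_{\mathcal C}\frac{|dx|}{|x|\,\delta(x)}\le8\pi k^{7/2}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $L\ge m$ and $\NED_L\le1$, we may assume that $E_k<1/16$ and $\Delta_L>0$. Put $\theta=\Delta_0/\Delta_L\ge1$, and recall that $\|\mb Q\|=\Delta_0$.

Write a minimizer for $E_k$ as $\prod_{j\le k}(1-s_jx)$ with $s_j\in\mathbb C$. Moving $s_j$ to the nearest point of $[1/\lmax,1/\lmin]$ does not increase $|1-s_j\lambda_d|=\lambda_d|\lambda_d^{-1}-s_j|$. We can thus take a minimizer $P$ with all $s_j$ in this interval. Fix $\varepsilon\in(\sqrt{E_k},1/4]$. Apart from finitely many values of $\varepsilon$, which we avoid, Lemma \ref{lem:curve} applies.

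Let $\mb u_1,\dots,\mb u_m$ be an orthonormal basis of $\R^m$ in which $\mb u_1$ is an eigenvector of $\sum_{i>L}\mb q_i\mb q_i^\top$ with eigenvalue $\Delta_L^2$. Define $\boldsymbol\zeta\in\R^n$ by $\zeta_i=\mb q_i^\top\mb u_1/\Delta_L^2$ for $i>L$ and $\zeta_i=0$ otherwise. Then $\|\boldsymbol\zeta\|=1/\Delta_L$, and \eqref{eq:gram} gives $(\mb H\boldsymbol\zeta)_i=\mb q_i^\top\mb V_i\mb u_1$ for $i\le L+1$. We may therefore apply Theorem \ref{thm:det} to the matrix defined by
\[
\mb Z\mb u_1=\mb H\boldsymbol\zeta,\qquad \mb Z\mb u_i=\mb Z_0\mb u_i\quad(i\ge2).
\]

Let $x\in\mathcal C$. The normal matrix $x(\mb I-x\mb H)^{-1}\mb H$ has eigenvalues of the form $x/(\lambda-x)$. By \eqref{eq:dist},
\[
\|\mb M(x)\mb u_1\|\le1+4k\theta/\delta\le5k\theta/\delta .
\]
Likewise, the eigenvalues $x\sqrt\lambda/(\lambda-x)$ of $x(\mb I-x\mb H)^{-1}\mb H^{1/2}$ have modulus at most $9k^{3/2}\sqrt{\lmin\omega}/\delta$. If $m\ge2$, Theorem \ref{thm:det} and Proposition \ref{prop:gram} give, for both algorithms,
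\[
\frac1{m-1}\sum_{i\ge2}\|\mb H^{-1/2}\mb Z_0\mb u_i\|^2
\le\frac{\tr\mb V_{L+1}}{m-1}
\le\frac{L+1}{(m-1)\lmin\Delta_L^2}
\le\frac{3L}{m\,\lmin\Delta_L^2}.
\]
Hence the arithmetic mean of $\|\mb M(x)\mb u_i\|$ over $i\ge2$ is at most $17k^{3/2}\theta\sqrt{\omega L/m}/\delta$. Hadamard's inequality and the inequality of arithmetic and geometric means now give, for every $m\ge1$,
\begin{equation}\label{eq:fbound}
|f(x)|\le\frac{5k\theta}{\delta}\Big(17k^{3/2}\theta\sqrt{L/m}\Big)^{m-1}\Big(\frac{\sqrt\omega}{\delta}\Big)^{m-1}.
\end{equation}

Consider the polynomial $F(x)=P(x)^{p-1}\prod_j(1-s_jx)^{\ell_j}$, of degree $L_k^++(p-1)k\le L$. By Lemma \ref{lem:exp},
\begin{equation}\label{eq:Fbound}
|F(x)|\le(2\varepsilon)^p\big(\delta/\sqrt\omega\big)^{m-1}\qquad(x\in\mathcal C).
\end{equation}
By \eqref{eq:decay}, the function $f(x)F(x)/x$ is $O(|x|^{-2})$ at infinity, so its residues add up to zero. Its residue at the origin is one. The region $\{|P|<2\varepsilon\}$, whose boundary is $\mathcal C$, contains all the other poles and does not contain the origin. Using \eqref{eq:length}--\eqref{eq:Fbound}, we obtain
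\[
1\le\frac1{2\pi}\int_{\mathcal C}|fF|\,\frac{|dx|}{|x|}
\le20k^{9/2}\theta\Big(17k^{3/2}\theta\sqrt{L/m}\Big)^{m-1}(2\varepsilon)^p
\le\Big(20k^{9/2}\theta\sqrt{L/m}\Big)^m(2\varepsilon)^p .
\]
Since $\NED_L=\theta^{-2}$, letting $\varepsilon$ decrease to $\sqrt{E_k}$ proves \eqref{eq:upper}.
\end{proof}

\begin{corollary}\label{cor:count}
The following hold for both algorithms and every data set.
\begin{enumerate}
\item There is an absolute constant $c$ such that, if $E_k\le1/32$ and $0<\varepsilon<1$, then $\NED_L\le\varepsilon$ for all $L\ge c\,mk\log(2k/\varepsilon)$.
\item With $\kappa=\lmax/\lmin$, we have $\NED_{mk}\le400k^{10}(3\kappa)^{2k}(16E_k)^{1/m}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, take $p=mr$ and $L=L_k^++(p-1)k$. By Lemma \ref{lem:rec}, $L=O(mk(r+\log2k))$, and the bound \eqref{eq:upper} is $O(k^{10}(r+\log2k)2^{-r})$. This is at most $\varepsilon$ for an integer $r=O(\log(2k/\varepsilon))$.

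For the second part, repeat the preceding proof with $L=mk$ and $F=P^m$. On $\mathcal C$, the inequality $\delta<1$ implies $|x|<2\lmax$, so every factor of $P$ has modulus at most $3\kappa$. Hence $|P|\le(3\kappa)^k\delta/\sqrt\omega$, and \eqref{eq:Fbound} holds with $p=1$ and an additional factor $(3\kappa)^{k(m-1)}$.
\end{proof}

The first part transfers every bound on $E_k$ from the theory of conjugate gradients, such as those for outliers or for several intervals, to multi-response PLS. The second part shows that $mk$ components suffice if the clusters shrink while the condition number stays bounded. Without that restriction, they do not.

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
Let $m,k\ge1$ and $0<\varepsilon<1$. For each of NIPALS and SIMPLS, there are data with $m$ responses and $D=L_k^-$ regressors, on which no ties occur, such that
\[
C_k<\varepsilon\qquad\text{and}\qquad \NED_L>1-\varepsilon\quad\text{for every }L<L_k^- .
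\]
\end{theorem}

On these regressors, scalar PLS with $k$ components has normalized error below $\varepsilon$ for every possible response. The joint model nevertheless needs all $D$ components.

For fixed $\varepsilon$, call a chain of length $n$ \emph{$j$-good} if it is admissible, $\|\mb q_n\|^2>(1-\varepsilon)\|\mb Q\|^2$, and $\tr\big(P(\mb H^{-1})^2\big)<\varepsilon$ for some $P\in\Omega_j$. The construction adds one cluster at a time.

\begin{proposition}\label{prop:insert}
If there is a $j$-good chain of length $n$, then there is a $(j+1)$-good chain of length $n+m-1+\lceil n/j\rceil$.
\end{proposition}

The proof is in the Appendix, and its outline is as follows. A new cluster near a very large value $1/\eta$ raises the degree of $P$ by only one, provided that its relative width is $o(\eta^j)$. We insert $m$ small loadings at the front of the chain, and one more after every $j$ old loadings. With suitable directions, each intervening old loading weakens the coupling between the inserted ones by a factor of order $\eta$. The inserted loadings then produce a single cluster of the required width.

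\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $1\ge\sigma_1>\dots>\sigma_m>\sqrt{1-\varepsilon}$ and $\mb q_i=\sigma_i\mb e_i$. For NIPALS let $\tau_i=\sigma_i^{-2}$, and for SIMPLS let $\tau_1+\dots+\tau_i=\sigma_i^{-2}$. This chain is admissible and has $\mb H=\mb I$, so it is $1$-good with $P(x)=1-x$. Applying Proposition \ref{prop:insert} $k-1$ times gives a $k$-good chain of length $n=L_k^-$. The data of Proposition \ref{prop:inverse} have $C_k<\varepsilon$ and, by \eqref{eq:ned}, $\NED_{n-1}=\|\mb q_n\|^2/\|\mb Q\|^2>1-\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:law}
For both algorithms, $L_k^-\le L^*(m,k)\le L_k^+$. Consequently, \eqref{eq:law} and \eqref{eq:two} hold, and $L^*(m,k)>mk$ whenever $m,k\ge2$.
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:lower}, Theorem \ref{thm:upper} with $p=1$, and Lemma \ref{lem:rec}. For the last assertion, induction in \eqref{eq:rec} gives $L_j^-\ge mj$ and $L_{j+1}^--L_j^-\ge2m-1$.
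\end{proof}

\section{Eigenvalues in a fixed set}\label{sec:fixed}

The examples of Theorem \ref{thm:lower} have clusters on widely different scales. We now keep the eigenvalues in a fixed set $\mathcal S\subset(0,\infty)$, a finite union of nondegenerate compact intervals. In this case the determinant identity gives the sharp rate, including the benefit of correlated responses.

Define $E_k(\mathcal S)$ as in \eqref{eq:EC}, with the maximum taken over $\mathcal S$. This sequence is submultiplicative, so $E_k(\mathcal S)^{1/(2k)}$ converges to its infimum $e^{-g}$. The number $g\in(0,\infty)$ is the value at the origin of the Green function of the complement of $\mathcal S$ \citep{driscoll1998}. Let $\nu_1\ge\dots\ge\nu_m\ge0$ be the singular values of the fitted responses $\mb X\ols$, and let $L(\varepsilon)$ be the least $L$ with $\Delta_L\le\varepsilon$.

\begin{theorem}\label{thm:fixed}
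For every $\gamma\in(0,g)$ there is a constant $K$, depending only on $\mathcal S$ and $\gamma$, such that both algorithms satisfy
\[
L(\varepsilon)\le\frac1\gamma\sum_{i=1}^m\log\Big(1+\frac{K\nu_i}{\varepsilon}\Big)
\]
whenever the eigenvalues lie in $\mathcal S$. Conversely, for any $\nu_1,\dots,\nu_m$ and $\varepsilon>0$, there are such data, and a resolution of ties, for which $L(\varepsilon)\ge g^{-1}\sum_i\log_+(\nu_i/\varepsilon)$.
\end{theorem}

\begin{proof}
Assume $L(\varepsilon)\ge1$, and apply Theorem \ref{thm:det} with $L=L(\varepsilon)-1$ and $\mb Z=\mb Z_0$. Fix $\gamma'\in(\gamma,g)$, an integer $k$, and $P\in\Omega_k$ with $\max_{\mathcal S}|P|<e^{-\gamma'k}$. The function $f^kP^{L+1}$ is holomorphic on $\{|P|\ge e^{-\gamma'k}\}$, including at infinity, and equals one at the origin. By the maximum principle, $|f(x)|\ge e^{\gamma'(L+1)}$ at some $x$ with $|P(x)|=e^{-\gamma'k}$. This level set is compact and disjoint from $\mathcal S$. Hence $\|x(\mb I-x\mb H)^{-1}\mb H^{1/2}\|\le K_0$ on it, where $K_0$ does not depend on the data.

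The singular values of $\mb Q$ are the $\nu_i$. Let $z_1^2\ge\dots\ge z_m^2$ be the eigenvalues of $\mb V_{L+1}$, with $z_i\ge0$. We use Weyl's inequality $|\det(\mb I+\mb T)|\le\prod_i(1+s_i(\mb T))$, and Horn's theorem that the singular values $s_i(\mb T_1\mb T_2)$ are weakly log-majorized by the products $s_i(\mb T_1)s_i(\mb T_2)$ \citep[Section 3.3]{horn1991}. They give
\[
\gamma'(L+1)\le\sum_i\log(1+K_0\nu_iz_i)\le\sum_i\log\Big(1+\frac{K_0B\nu_i}{\sigma}\Big)+\sum_i\log_+\frac{\sigma z_i}B ,
\]
where $\sigma=\min_{l\le L+1}\sigma_l$ and $B\ge1$ is arbitrary. The last sum is zero for SIMPLS. For NIPALS it is at most $\sigma^2\tr\mb V_{L+1}/B^2\le(L+1)/B^2$. Choose $B^{-2}\le\gamma'-\gamma$. Since $\sigma\ge\varepsilon\sqrt{\min\mathcal S}$ by Proposition \ref{prop:gram}, the upper bound follows.

For the converse, we use the sharpness of the scalar bound \citep{greenbaum1979}: for every $r\ge0$, there is a scalar problem with eigenvalues in $\mathcal S$ and $\NED_r=E_r(\mathcal S)\ge e^{-2gr}$. For each $i$ with $\nu_i>\varepsilon$, take this problem with $r=r_i=\lceil g^{-1}\log(\nu_i/\varepsilon)\rceil-1$. For the other $i$, take any scalar problem with eigenvalues in $\mathcal S$. Scale the $i$-th response so that its OLS fit has norm $\nu_i$, and assemble $\mb X$ and $\mb Y$ as block diagonal matrices. If ties are resolved within a single block, each component advances one scalar problem by one step. When $\nu_i>\varepsilon$, block $i$ needs at least $r_i+1$ steps to reach error $\varepsilon$.
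\end{proof}

The constant $K$ does not depend on $m$. Thus, on a fixed set of eigenvalues, responses that are nearly linear combinations of the others add few components to the bound.

\section{Conclusions}\label{sec:concl}

The eigenvalue distribution of the regressor covariance matrix controls the distance from PLS to OLS for any number of responses, through the same quantities $E_k$ and $C_k$ as in the scalar case. The number of components, however, is not additive over the responses. For both NIPALS and SIMPLS, $k$ tight clusters require $k\log k/\log\frac m{m-1}+O(mk)$ components in the worst case. The logarithm is caused by the way these algorithms select their directions, since the block Krylov subspace of dimension at most $mk$ already contains an accurate estimator.

These results concern the distance between two estimators on a given sample, and not their prediction risk. The extremal data are very ill-conditioned, and Corollary \ref{cor:count} shows that their condition numbers must diverge as $\varepsilon\to0$. The exact position of $L^*(m,k)$ between $L_k^-$ and $L_k^+$ remains open.

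\appendix
\section{Proofs}

\noindent\textbf{Proof of Proposition \ref{prop:gram}.}
The matrices $\mb V_l$ are nondecreasing by definition for NIPALS. For SIMPLS they are nondecreasing because the $\mb S_l$ are projections of one matrix onto decreasing subspaces.

In both algorithms, $\mb w_l\in\mathrm{range}(\xycov)+\xcov\mathcal W_{l-1}$, and $\mb S_n=\mb0$ implies $\mathrm{range}(\xycov)\subset\xcov\mathcal W_n$. Hence $\mathcal W_n\subset\xcov\mathcal W_n$, and the two spaces are equal because they have the same dimension. Thus $\xcov\mb R=\mb R\mb B$ for a matrix $\mb B$ whose eigenvalues are eigenvalues of $\xcov$. Since $\mb I=\mb R^\top\xcov\mb R=\mb H\mb B$, the first assertion follows.

Next, we claim that
\begin{equation}\label{eq:rS}
\mb r_i^\top\mb S_{l-1}=\mb q_i^\top\qquad(i\ge l).
\end{equation}
For NIPALS, this follows from $\mb S_{l-1}=\mb X^\top\sum_{j\ge l}\mb t_j\mb q_j^\top$. For SIMPLS, $\mb r_i\perp\xcov\mathcal W_{l-1}$, so $\mb r_i^\top\mb S_{l-1}=\mb r_i^\top\xycov=\mb q_i^\top$. Multiplying \eqref{eq:rS} by $\mb c_l$ gives $\mb r_i^\top\mb w_l=\mb q_i^\top\mb c_l/\sigma_l$ for $i\ge l$.

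In NIPALS, $\mb w_1,\dots,\mb w_i$ is an orthonormal basis of $\mathcal W_i$, and \eqref{eq:gram} is Parseval's identity. In SIMPLS, $\mb r_l=\alpha_l\mb w_l$ for a scalar $\alpha_l$, and \eqref{eq:rS} gives $\mb q_l=\alpha_l\sigma_l\mb c_l$. Therefore $\mb r_i^\top\mb r_l=\mb q_i^\top\mb q_l/\sigma_l^2$ for $i\ge l$, which is \eqref{eq:gram}.

Finally, for $l\le L+1$, \eqref{eq:ned} and \eqref{eq:rS} give $\Delta_L\le\|\mb R\|\,\sigma_l\le\sigma_l/\sqrt{\lmin}$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:inverse}.}
Write $\mb H=\mb R^\top\mb R$, with $\mb R$ upper triangular with positive diagonal. Set $\mb X=\mb R^{-1}$ and $\mb Y=\mb Q^\top$. Then $\xcov=(\mb R\mb R^\top)^{-1}$ has the eigenvalues of $\mb H^{-1}$. It suffices to show by induction that $\mathcal W_l=\spn\{\mb e_1,\dots,\mb e_l\}$, without ties, since then $\mb t_l=\pm\mb e_l$. Assume this for $l-1$.

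For SIMPLS, $(\xcov\mathcal W_{l-1})^\perp$ consists of the vectors $\mb R\mb v$ with $v_1=\dots=v_{l-1}=0$. The next weight maximizes $\|\mb Q\mb v\|^2/\mb v^\top\mb H\mb v$ over these vectors. By \eqref{eq:form}, $\mb v^\top\mb H\mb v\ge(\tau_1+\dots+\tau_l)\|\mb Q\mb v\|^2$, with equality exactly when $v_i=0$ for all $i>l$. Hence $\mb w_l$ is a multiple of $\mb R\mb e_l$.

For NIPALS, $R_{li}=\sqrt{\tau_l}\,\mb c_l^\top\mb q_i$ for $i\ge l$. Let $\mb Y_i$ be $\mb Y$ with its first $i-1$ rows replaced by zeros, and put $\mb U_i=\mb R^{-\top}\mb Y_i$. The induction hypothesis gives $\mb S_{l-1}=\mb U_l$. For every $i$ we have $\mb Y_i\mb c_i=\tau_i^{-1/2}\mb R^\top\mb e_i$ and $\mb Y_i\bPi_i=\mb Y_{i+1}\bPi_i$, so
\[
\mb U_i=\tau_i^{-1/2}\mb e_i\mb c_i^\top+\mb U_{i+1}\bPi_i .
\]
The first $i$ rows of $\mb U_{i+1}$ vanish, so the two terms have orthogonal column spaces and orthogonal row spaces. It follows that $\mb U_i^\top\mb U_i=\mb K_i$. By admissibility, the largest singular value of $\mb U_l$ is simple, and its left singular vector is $\pm\mb e_l$.

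Centered data can be obtained by multiplying $\mb X$ and $\mb Y$ on the left by a matrix with orthonormal, centered columns. This leaves $\xcov$ and $\xycov$ unchanged. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:rec}.}
The case $m=1$ is immediate. Let $m\ge2$, $0\le a\le m$ and $y_j=(L_j(a)+a)/j$. Recursion \eqref{eq:rec} becomes
\[
y_{j+1}=y_j+\frac{v(y_j)}{j+1},\qquad v(y)=m-1+\lceil y\rceil-y\in[m-1,m).
\]
Since $v$ has period one, the function $\Lambda(y)=\int_0^ydt/v(t)$ equals $y\log\frac m{m-1}+O(1/m)$.

If $\lceil y_{j+1}\rceil=\lceil y_j\rceil$, then $v(y_{j+1})=v(y_j)\,j/(j+1)$, and $\Lambda(y_{j+1})-\Lambda(y_j)=\log(1+1/j)$. At every other step, this increment is $(1+O(1/m))/(j+1)$. There are at most $m+1$ steps of the second kind with $2^i\le j<2^{i+1}$, because $y_j$ increases by at most $m$ over that range. Summing the increments gives $\Lambda(y_k)-\Lambda(y_1)=\log k+O(1)$. Since $y_1\le2m$, we obtain $y_k=\log k/\log\frac m{m-1}+O(m)$.

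Now let $m=2$ and $k=2^r$. If $L_k^-=(r+1)k+1$, then \eqref{eq:rec} shows that each of the next $k$ increments is $r+3$. If $L_k^+=(r+2)k$, each of the next $k$ increments is $r+4$. Both formulas follow by induction on $r$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:curve}.}
We use repeatedly that $(1-\frac1{2k})^k\ge\frac12$. On $\mathcal C$ we have $\delta^k\le2\varepsilon\le\frac12$, so $\delta\le1-\frac1{2k}$.

For every $j$, $s_j|x|\le1+|1-s_jx|\le2|1-s_jx|/\delta$. If $|x-\lambda|\le\delta|x|/(4k)$, then $|1-s_j\lambda|\ge(1-\frac1{2k})|1-s_jx|$ for all $j$. This would give $|P(\lambda)|\ge\varepsilon$, contrary to the hypothesis. The first inequality in \eqref{eq:dist} follows, and the second is a consequence of $\lambda\le|x|+|x-\lambda|$. Also $s_1\lmin>\frac1{2k}$, since otherwise $P(\lmin)\ge\frac12$. Together with $s_1|x|\le2\omega$, this proves the third.

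Let $z_j=1/s_j$. If the minimum that defines $\delta(x)$ is attained at $j$, then $s_j|x|\ge1-\delta\ge\frac1{2k}$, and so $|x|\delta\ge|x-z_j|/(2k)$. To prove \eqref{eq:length}, it is therefore enough to show that
\begin{equation}\label{eq:oneroot}
\int_{\mathcal C}\frac{|dx|}{|x-z_j|}\le4\pi k^{3/2}\qquad(j=1,\dots,k).
\end{equation}
In the coordinates $x=z_j+e^{u+\mathrm i\phi}$, the integrand is at most $|du|+|d\phi|$. We compute these variations by counting intersections. On a line, $|P|^2$ is a polynomial of degree $2k$, so each line through $z_j$ meets $\mathcal C$ at most $2k$ times. Hence $\int_{\mathcal C}|d\phi|\le2\pi k$. On a circle, $|P|^2$ is a trigonometric polynomial of degree at most $k$. Each circle centered at $z_j$ thus meets $\mathcal C$ at most $2k$ times, unless it is one of the finitely many components of $\mathcal C$. Hence $\int_{\mathcal C}|du|\le2k|U|$, where $U$ is the set of values of $u$ on $\mathcal C$ and $|U|$ is its Lebesgue measure.

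With $d_i=|z_i-z_j|$, define
\[
\varphi(u)=\sum_{i=1}^k\log\big(s_i(e^u+d_i)\big),\qquad
\psi(u)=\sum_{i=1}^k\log\frac{e^u+d_i}{|e^u-d_i|}.
\]
Then $\varphi(u)-\psi(u)\le\log|P(x)|\le\varphi(u)$. Since $d_j=0$, we have $\varphi'\ge1$. Let $u_0$ solve $\varphi(u_0)=\log2\varepsilon$. Every $u\in U$ satisfies $0\le u-u_0\le\psi(u)$. Each term of $\psi$ is either zero or has integral $2\int_0^\infty\log\coth(t/2)\,dt=\pi^2/2$. Consequently,
\[
\tfrac12|U|^2\le\int_U(u-u_0)\,du\le\int_{\R}\psi\le\tfrac12k\pi^2 .
\]
Thus $|U|\le\pi\sqrt k$, which proves \eqref{eq:oneroot}. \hfill$\square$

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:insert}.}
Being $j$-good is an open condition on the chain. After a small perturbation, we may therefore assume that no two consecutive loadings are orthogonal. Let $\mb H$ be the matrix of this chain and $P\in\Omega_j$ its polynomial. Below, $h>0$ is a sufficiently small parameter. The positive constants $c,C$ and those in $O(\cdot)$ depend only on the given chain, $j$ and $P$.

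\emph{Step 1: the enlarged chain.}
Insert $m$ \emph{initial} entries at the front. Also insert one \emph{interior} entry after each old entry whose position is a multiple of $j$ smaller than $n$. There are $\mu=m-1+\lceil n/j\rceil$ new entries. Renumber all entries consecutively, and let $\mathcal O$ and $\mathcal N$ be the sets of old and new indices. Each interior index $b$ is preceded by the $j$ old indices $b-j,\dots,b-1$ and is followed by an old index.

Give the new entries, from left to right, the values $\tau_b=h^\mu,h^{\mu-1},\dots,h$, and set $\eta=h^{\mu+1}$. For new indices $a<b$ we then have
\begin{equation}\label{eq:scales}
\eta\le h\tau_a,\qquad \tau_a\le h\tau_b,\qquad \tau_b\le h .
\end{equation}
Put $\mb y_b^0=\mb e_b\in\R^m$ if $b$ is initial, and $\mb y_b^0=\mb q_{b-1}$ if $b$ is interior. The new entry $b$ receives a provisional loading $\mb y_b$ in the closed ball with center $\mb y_b^0$ and radius $\|\mb y_b^0\|/2$. Let $\mathcal B$ be the product of these balls. For old indices, write $\mb y_i=\mb q_i$.

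Let $\mb V_i$ and $G_{il}=\mb y_i^\top\mb V_{i\wedge l}\mb y_l$ be the matrices of the enlarged chain. Uniformly on $\mathcal B$, we have $\mb G_{\mathcal{OO}}=\mb H+O(h)$. Hence $(\mb G_{\mathcal{OO}}-\eta\mb I)^{-1}=O(1)$, and we can define
\[
\boldsymbol\Psi=\mb G_{\mathcal{NN}}-\mb G_{\mathcal{NO}}(\mb G_{\mathcal{OO}}-\eta\mb I)^{-1}\mb G_{\mathcal{ON}} .
\]
Steps 2 to 5 produce a point of $\mathcal B$ at which
\begin{equation}\label{eq:Psi}
\Psi_{bb}\ge c\,\tau_b\quad(b\in\mathcal N),\qquad \Psi_{ab}=O(\tau_a\eta^j)\quad(a,b\in\mathcal N,\ a<b).
\end{equation}

\emph{Step 2: the diagonal entries.}
If $\eta$ is replaced by zero, $\Psi_{bb}$ becomes the minimum of $\mb v^\top\mb G\mb v$ over the vectors with $v_b=1$ that vanish at the other new indices. Apply \eqref{eq:form} to such a vector, and let $\mb v_{>b}$ be its part after $b$. The terms with old $l>b$ make up the quadratic form of a final segment of the old chain, so their sum is at least $c\|\mb v_{>b}\|^2$. The term $l=b$ is at least $\tau_b(\|\mb y_b\|-C\|\mb v_{>b}\|)_+^2$. One of these two bounds is at least a positive constant times $\tau_b$. Restoring $\eta$ changes $\Psi_{bb}$ by $O(\eta)=O(h\tau_b)$. This proves the first part of \eqref{eq:Psi} on all of $\mathcal B$.

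\emph{Step 3: a test vector for each interior index.}
Fix an interior $b$. We define a vector $\mb v=\mb v^{(b)}$ with $v_b=1$ and $v_{b-1}=-1$, which vanishes before $b-j$ and at the other new indices. Its remaining coordinates are determined by
\begin{align}
-\sum_{l=b-j}^{i-1}\mb q_i^\top(\mb V_i-\mb V_l)\mb q_l\,v_l&=\eta v_i &&(b-j<i<b),\label{eq:left}\\
\sum_{l\in\mathcal O,\,l>b}\mb q_i^\top(\mb V_{i\wedge l}-\mb V_b)\mb q_l\,v_l-\sum_{l=b-j}^{b-1}\mb q_i^\top(\mb V_b-\mb V_l)\mb q_l\,v_l&=\eta v_i &&(i\in\mathcal O,\ i>b).\label{eq:right}
\end{align}

The system \eqref{eq:left}, which is empty if $j=1$, has unknowns $v_{b-j},\dots,v_{b-2}$ and involves only $\eta$ and the old chain. At $\eta=0$ it is triangular, with nonzero diagonal entries $-\tau_i\mb q_i^\top\mb q_{i-1}$. It therefore has a unique solution for small $\eta$. Applying the same observation to the equations with index at most $i$ gives $v_{i-1}=O(\eta|v_i|)$. Hence
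\begin{equation}\label{eq:small}
v_{b-r}=O(\eta^{r-1})\qquad(r=1,\dots,j).
\end{equation}
In \eqref{eq:right}, the matrix of the first sum is within $O(h)$ of the matrix of a final segment of the old chain, which is positive definite. The second sum is $O(\tau_b)$, by \eqref{eq:scales}, \eqref{eq:small} and $\mb V_b-\mb V_{b-1}=\tau_b\mb J_b$. So \eqref{eq:right} has a unique solution, which is $O(\tau_b)$ and depends continuously on the point of $\mathcal B$. We have thus defined a continuous function on $\mathcal B$,
\[
\boldsymbol\Phi_b=-\sum_{l\in\mathcal O}v_l\mb q_l=\mb q_{b-1}+O(\tau_b).
\]

\emph{Step 4: the choice of directions.}
For initial $a$ we have $\mb G_{\mathcal Oa}=O(\tau_a)$ and $\mb V_a\mb y_a=\tau_a\mb y_a+O(h\tau_a)$. It follows that
\[
A_{ab}=\mb y_a^\top\mb y_b-\Psi_{ab}/\tau_a=O(h)\qquad(a<b\le m).
\]
Extend these numbers to a symmetric $m\times m$ matrix $\mb A$ with zero diagonal. For initial $b$, let $\boldsymbol\Phi_b=(\mb I+\mb A)^{1/2}\mb e_b=\mb e_b+O(h)$.

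For small $h$, the map $(\mb y_b)_{b\in\mathcal N}\mapsto(\boldsymbol\Phi_b)_{b\in\mathcal N}$ sends $\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point, which we use from now on. At this point $\mb y_a^\top\mb y_b=A_{ab}$, and hence $\Psi_{ab}=0$, for $a<b\le m$. For every interior $b$,
\begin{equation}\label{eq:balance}
\sum_lv_l^{(b)}\mb y_l=\mb0,\qquad \mb y_b=\mb q_{b-1}+O(\tau_b).
\end{equation}

\emph{Step 5: the remaining off-diagonal entries.}
Let $b$ be interior and $\mb v=\mb v^{(b)}$. Let $\widetilde{\mb G}$ be $\mb G$ with $\eta$ subtracted from the old diagonal entries. By \eqref{eq:balance}, for any $m\times m$ matrix $\mb V$,
\[
(\mb G\mb v)_i=\mb y_i^\top\sum_l(\mb V_{i\wedge l}-\mb V)\mb y_l\,v_l .
\]
Take $\mb V=\mb V_{i\wedge b}$. The result is zero for $i\le b-j$, the left side of \eqref{eq:left} for $b-j<i<b$, and the left side of \eqref{eq:right} for old $i>b$. Thus $\widetilde{\mb G}\mb v$ vanishes at every new index before $b$, and at every old index except $b-j$. There it equals $-\eta v_{b-j}=O(\eta^j)$.

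For a new index $a<b$, let $\mb g$ have $g_a=1$, zeros at the other new indices, and $\mb g_{\mathcal O}=-(\mb G_{\mathcal{OO}}-\eta\mb I)^{-1}\mb G_{\mathcal Oa}$. The vector $\widetilde{\mb G}\mb g$ vanishes on $\mathcal O$ and equals column $a$ of $\boldsymbol\Psi$ on $\mathcal N$. By symmetry,
\[
\Psi_{ab}=\mb v^\top\widetilde{\mb G}\mb g=\mb g^\top\widetilde{\mb G}\mb v=O(\eta^j|g_{b-j}|).
\]
If $a$ is initial, then $\mb g_{\mathcal O}=O(\tau_a)$. If $a$ is interior, then \eqref{eq:balance} and \eqref{eq:scales} give
\[
\mb G_{\mathcal Oa}=\mb G_{\mathcal O,a-1}+O(\tau_a)=(\mb G_{\mathcal{OO}}-\eta\mb I)\mb e_{a-1}+O(\tau_a),
\]
so $\mb g_{\mathcal O}=-\mb e_{a-1}+O(\tau_a)$. Since $b-j>a$, in both cases $g_{b-j}=O(\tau_a)$. This completes the proof of \eqref{eq:Psi}.

\emph{Step 6: the eigenvalues.}
Define the final new loadings by $\mb q_b=(\eta/\Psi_{bb})^{1/2}\mb y_b$. Rescaling does not change the $\mb V_i$, and $\mb q_b=O(\sqrt h)$ by \eqref{eq:scales} and \eqref{eq:Psi}. Let $\mb H'$ be the matrix of the resulting chain. As $h\to0$, its old block tends to $\mb H$ and all its other entries tend to zero. So $n$ of its eigenvalues tend to those of $\mb H$.

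The Schur complement of the old block in $\mb H'-\eta\mb I$ has zero diagonal. For $a<b$, its entries are
\[
\frac{\eta\,\Psi_{ab}}{\sqrt{\Psi_{aa}\Psi_{bb}}}=O\big(\eta^{j+1}\sqrt{\tau_a/\tau_b}\big)=O(\eta^{j+1}\sqrt h).
\]
The vectors $\mb z$ for which $(\mb H'-\eta\mb I)\mb z$ vanishes on $\mathcal O$ form a subspace of dimension $\mu$. On this subspace, $\|(\mb H'-\eta\mb I)\mb z\|\le C\eta^{j+1}\sqrt h\,\|\mb z\|$. By the min-max principle for $(\mb H'-\eta\mb I)^2$, the other $\mu$ eigenvalues of $\mb H'$ are $\eta(1+O(\eta^j\sqrt h))$.

Let $\widetilde P(x)=(1-\eta x)P(x)\in\Omega_{j+1}$. At the reciprocals of these $\mu$ eigenvalues, $\widetilde P=O(\eta^j\sqrt h)\,O(\eta^{-j})=O(\sqrt h)$. Therefore
\[
\tr\big(\widetilde P(\mb H'^{-1})^2\big)\longrightarrow\tr\big(P(\mb H^{-1})^2\big)<\varepsilon\qquad(h\to0).
\]
The last loading is unchanged and the new loadings tend to zero. So the required inequality for the last loading also holds for small $h$.

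\emph{Step 7: admissibility.}
Only NIPALS requires an argument. If $b$ is interior and $i=b-1$, then $\mb c_b=\mb c_i+O(\tau_b)$ by \eqref{eq:balance}. From \eqref{eq:K},
\[
\bPi_i\mb K_b\bPi_i=O(\tau_b)+\bPi_i\bPi_b\mb K_{b+1}\bPi_b\bPi_i,\qquad \bPi_b\bPi_i\to\bPi_i .
\]
Backward induction now shows that, at every old index $i$, the matrices $\bPi_i\mb K_{i+1}\bPi_i$ and $\mb K_i$ tend to their values in the old chain. The strict inequalities at the old indices therefore persist for small $h$.

Finally, consider the new indices $b$ from right to left. The inequality at $b+1$ implies $\|\mb K_{b+1}\|=\tau_{b+1}^{-1}$. This is smaller than $\tau_b^{-1}$, because $b+1$ is either old or a later new index. So the inequality holds at $b$ as well. The chain is thus $(j+1)$-good, and its length is $n+\mu$. \hfill$\square$

\end{document}
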